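# Water-Filling: How Many Sorted Gains Must Be Read under Sum, Peak and Group Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—The geometric water-filling of He, Zhao, Zhou and Niu starts from $K$ channels in sorted order. In this paper, we determine how many of the sorted gains must be read, in the worst case, to obtain a fraction $1-\varepsilon$ of the optimal rate. The weights and power bounds are known, and each read is exact. For $\varepsilon\le10^{-4}$, and up to the trivial limit $K$, the answer is $\Theta(\log\log K+\varepsilon^{-1/2})$ for equal weights and $\Theta(\log K+\varepsilon^{-1/2})$ for arbitrary weights. Individual peak power constraints change neither answer. With arbitrary weights and power bounds on $T\ge1$ disjoint groups of two or more channels, the answer is $\Theta(\log K+T\varepsilon^{-1/2})$, although $O(\log K+\varepsilon^{-1/2})$ reads suffice to divide the power among the groups. The lower bounds hold for randomized adaptive algorithms, and deterministic algorithms attain them.**

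***Index Terms*—Water-filling, radio resource allocation, lower bounds, query complexity, sublinear algorithms.**

## I. Introduction

Water-filling maximizes the rate of parallel channels under a power budget. Each channel is a step at the bottom of a tank, and its power is the volume of water above that step. The steps are commonly assumed to be sorted, since the gains often arise as ordered eigenvalues [1], [2].

For sorted steps, He, Zhao, Zhou and Niu [1] solve the conventional water-filling (CWF) problem, weighted or not, with $8K+3$ operations. They extend their method, at cost $O(K^2)$, to individual peak power constraints (WFPP) and group bounded power constraints (WFGBP). They also observe that a Fibonacci-like search locates the highest submerged step in logarithmically many loops. Each loop, however, uses a sum over all the lower steps. This raises the question of whether sortedness allows most of the gains to be left unread.

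For exact solutions, the order of the complexity is settled. Linear-time algorithms are known for peak and group constraints [3], [4], and further algorithms for these problems appear in [5]. Approximate schemes include constant-power water-filling [6] and interpolation from a subset of the subcarriers [7]. To our knowledge, the number of sorted gains needed for a guaranteed fraction of the optimal rate has not been determined.

Related questions have been studied in other areas. Known rankings are combined with a few value queries in social choice [8]. The sum of a sorted nonnegative list can be approximated with $O(\varepsilon^{-1}\log K)$ reads [9]. Fu [10] shows that deterministic algorithms need $\Omega(\log K)$ reads for that task, and $\Theta(\log\log K)$ reads to locate a given threshold within a constant factor of its position. Adaptive subdivision of a monotone function with a known range is studied in [11]–[13]. In water-filling, the range is unbounded, the water levels are unknown, and the error must be small relative to an unknown optimum at every signal-to-noise ratio.

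In this paper, matching lower and upper bounds are proved for all four problems of [1]. The cost has two additive parts. Finding the scale of the water level takes about $\log_2K$ reads with arbitrary weights, but only about $\log_2\log_2K$ with equal weights. Reaching the accuracy takes order $\varepsilon^{-1/2}$ reads, and this cost is multiplied by the number of groups with two or more channels when such groups are present. Two tools are borrowed, both with proofs included: adaptive subdivision [11]–[13] and maximum finding by threshold questions [14].

Section II states the problem and proves the lower bounds. Section III gives the algorithms. Section IV presents examples and completes the complexity analysis, and Section V concludes.

## II. Lower Bounds on the Number of Gains Read

### A. Problem Statement and Main Result

Channel $i$ has gain $a_i>0$, weight $w_i>0$ and step depth $d_i=1/(a_iw_i)$. As in [1], $d_1\le\dots\le d_K$. Given a partition $\{\chi_g\}$ of the channels, the WFGBP problem is

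$$
\begin{array}{ll}
\max_s & R(s)=\sum_{i=1}^K w_i\ln\left(1+\dfrac{s_i}{w_id_i}\right)\\[2mm]
\text{subject to:} & s_i\ge0\ \ \forall i;\qquad \sum_i s_i\le P;\\[1mm]
& L_g\le\sum_{i\in\chi_g}s_i\le U_g\ \ \forall g,
\end{array}\tag{1}
$$

where $0\le L_g\le U_g\le\infty$ and $\sum_gL_g\le P$. Let $R^*$ be its optimum and $T$ the number of groups with at least two channels. In WFPP, all groups are singletons and all $L_g=0$. In CWF, also all $U_g=\infty$. "Unweighted" means that all $w_i=1$.

All data except the depths are known. A *probe* reads one $d_i$ exactly, and probes may be chosen adaptively. A feasible $s$ is *$\varepsilon$-optimal* if $R(s)\ge(1-\varepsilon)R^*$. For a class of problems, let $Q$ be the least $q$ for which some randomized algorithm makes at most $q$ probes and, on every instance, outputs an $\varepsilon$-optimal allocation with probability at least $2/3$.

**Proposition 2.1.** Let $K\ge4$ and $0<\varepsilon\le10^{-4}$. With absolute implied constants:

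| Problem | $Q$ |
|---|---|
| (a) Unweighted CWF or WFPP | $\Theta(\min\{K,\ \log\log K+\varepsilon^{-1/2}\})$ |
| (b) Weighted CWF or WFPP | $\Theta(\min\{K,\ \log K+\varepsilon^{-1/2}\})$ |
| (c) Weighted WFGBP, $1\le T\le K/2$ | $\Theta(\min\{K,\ \log K+T\varepsilon^{-1/2}\})$ |

Moreover, for every fixed $\varepsilon\in(0,1)$ and $K\to\infty$, we have $Q=(1+o(1))\log_2\log_2K$ in (a) and $Q=\log_2K+O(1)$ in (b). Deterministic algorithms attain all the upper bounds.

The proof is assembled in Section IV.

**Remark 2.1.** No deterministic algorithm finds the water level step of [1],

$$k^*=\max\Big\{k:\sum_{i<k}w_i(d_k-d_i)<P\Big\},$$

with fewer than $K$ probes in the worst case. Take $w_i=1$, $d_i=i$ and $P=K(K-1)/2$, so that $k^*=K-1$. Raising any one $d_i$ with $i<K$ by $1/2$, or lowering $d_K$ by $1/2$, changes $k^*$ to $K$.

### B. The Cost of Accuracy

**Proposition 2.2.** Let $1\le T\le K/2$ and $0<\varepsilon\le10^{-4}$. For WFGBP, even unweighted and with all $L_g=0$,

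$$Q\ge\min\{K/8,\ T/(400\sqrt\varepsilon)\}.$$

The bound with $T=1$ holds for unweighted CWF.

**Proof of Proposition 2.2.** Put

$$m=\left\lfloor\min\{K/(2T),\ 1/(100\sqrt\varepsilon)\}\right\rfloor\ge1,\qquad n=\lfloor K/(2mT)\rfloor .$$

Choose independent uniform bits $\sigma_{g,p}$ for $1\le g\le T$ and $1\le p\le m$, and let $t_{g,p}=(2p-1+\sigma_{g,p})/(2m)$. Group $g$ has $m$ pairs of blocks, with $n$ channels per block. The blocks of pair $p$ have depths $4^g(2-t_{g,p})$ and $4^g(2+t_{g,p})$. Any remaining channels join group $T$ with depth $4^{T+1}$. The sorted order does not depend on the bits. Set $U_g=4^g\cdot4mn$ and $P=\sum_gU_g$. For $T=1$, this is a CWF problem.

Divide the depths and powers in group $g$ by $4^g$, which preserves the rates. Every group now has optimal water level 4, so $R^*\le2mnT\ln4<3mnT$. For feasible $s$, put $y_i=(d_i+s_i)/4$. The group bounds give $\sum_i(y_i-1)\le0$, and hence

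$$R^*-R(s)=-\sum_i\ln y_i\ \ge\ \sum_i\psi(y_i),\qquad \psi(y)=y-1-\ln y. \tag{2}$$

The function $\psi$ is convex and nonnegative. Also, $\psi(y)\ge u^2/3$ whenever $|y-1|\ge u$ and $0\le u\le1/2$.

Fix $s$, and let $\bar y$ be the mean of $y_i$ on the first block of a pair. The two values of that pair's bit give values of $\bar y$ that differ by $1/(8m)$. For at least one of them, $|\bar y-1|\ge1/(16m)$. Designate one such value as *bad*. If it occurs, the block contributes at least $n/(768m^2)$ to (2), by convexity.

Suppose an algorithm makes at most $mT/2$ probes. Condition on its coins and the answers it receives. Its output is then fixed, while at least $mT/2$ bits remain independent and uniform. With probability at least $1/2$, at least $mT/4$ of them are bad. In that event,

$$\frac{R^*-R(s)}{R^*}>\frac1{9216m^2}>\varepsilon .$$

Some instance therefore has success probability at most $1/2$. Thus $Q>mT/2$, which gives the stated bound. ∎

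### C. The Cost of Finding the Scale

**Proposition 2.3.** Fix $\varepsilon\in(0,1)$. For all sufficiently large $K$, weighted CWF has $Q\ge\log_2((1-\varepsilon)K/6)$, and unweighted CWF has

$$Q\ge\log_2\log_2K-\log_2\log_2\log_2K-O_\varepsilon(1).$$

**Proof of Proposition 2.3.** Take $N$ channels, $B=N^2$, $w_i=B^i$ and $P=1$. For $1\le t\le N$, instance $t$ has

$$d_i=B^{-N}\ \ (i<t),\qquad d_t=B^{-t},\qquad d_i=1\ \ (i>t).$$

Giving all the power to channel $t$ yields rate $B^t\ln2$. On the other hand, every feasible $s$ satisfies

$$R(s)\le\sum_{i<t}B^i\ln(1+B^{N-i})+B^ts_t+1\le B^t\left(s_t+\frac{2N\ln B+1}{B}\right).$$

For large $N$, the last fraction is at most $(1-\varepsilon)/6$. Success on instance $t$ then requires $s_t\ge(1-\varepsilon)/2$. Hence one output succeeds on at most $2/(1-\varepsilon)$ instances.

The answer to a probe of $i$ depends only on whether $i<t$, $i=t$ or $i>t$, and the middle case occurs for one instance. By induction, a deterministic algorithm with $q$ probes produces at most $2^{q+1}-1$ different outputs on this family. Some choice of the coins succeeds on at least $2N/3$ instances. Therefore $2^q\ge(1-\varepsilon)N/6$. Taking $N=K$ proves the first claim.

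For the second claim, replace channel $i$ by $B^i$ channels of unit weight and the same depth, and pad with channels of depth 1. By concavity, the same argument applies with $s_i$ denoting the power of block $i$. The largest $N$ with $2N^{2N}\le K$ is admissible, and it is $\Theta(\log K/\log\log K)$. ∎

## III. Attaining the Bounds Using a Geometric Approach

We first divide the power among the groups. This already solves CWF and WFPP, whose groups are single channels. We then allocate power within the larger groups.

### A. Geometry of the Tank

Let $W=\sum_iw_i$. Lay the channels along $(0,W]$ as consecutive left-open intervals of lengths $w_i$. The depth $d(x)$ is then a nondecreasing step function, and each $\chi_g$ is a union of intervals. A probe at $x$ reads the channel containing $x$. We write $|E|$ for the length of a set $E$.

A height function $h\ge0$ has power $\int h$ and rate $\int\ln(1+h/d)$. Averaging $h$ over each channel preserves the group powers and does not reduce the rate. It therefore suffices to construct height functions.

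Let $V_g(S)$ be the optimal rate of group $g$ with power $S$. This function is concave. A *split* is a vector with $L_g\le S_g\le U_g$ and $\sum_gS_g\le P$. It is $\varepsilon$-optimal if $\sum_gV_g(S_g)\ge(1-\varepsilon)R^*$. In seeking a split, we assume $\sum_gL_g<P<\sum_gU_g$, since otherwise $(L_g)$ or $(U_g)$ is optimal. Define

$$[y]_g=\min\{U_g,\max\{L_g,y\}\},\qquad D_g(\mu)=\int_{\chi_g}(\mu-d)^+ .$$

Pointwise maximization shows that $D_g(\mu)$ maximizes $V_g(S)-S/\mu$ over $S\ge0$. By concavity,

$$[D_g(\mu)]_g\ \text{ maximizes }\ V_g(S)-S/\mu\ \text{ over }[L_g,U_g]. \tag{3}$$

Let $\mu^*$ be the least solution of $\sum_g[D_g(\mu)]_g=P$. By (3), $S_g^*=[D_g(\mu^*)]_g$ is an optimal split. Let $h^*$ be the optimal height function, obtained by pouring $S_g^*$ into each group. Comparing $S_g^*$ with $L_g$ in (3) gives

$$P-\sum_gL_g\le\mu^*R^*. \tag{4}$$

Next, imagine laying a sheet of water of thickness $\gamma>0$ from left to right, subject to the group bounds. Put

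$$W_g(x)=|\chi_g\cap(0,x]|,\qquad A(x,\gamma)=\sum_g[\gamma W_g(x)]_g .$$

Let $c(\gamma)$ be the least $x$ with $A(x,\gamma)=P$, and let $z(\gamma)=d(c(\gamma))$. If no such $x$ exists, both are $\infty$. The sheet covers

$$Z(\gamma)=\bigcup_g\big\{x\in\chi_g:\ \gamma W_g(x)\le L_g,\ \text{ or }\ \big(\gamma W_g(x)\le U_g\text{ and }x\le c(\gamma)\big)\big\}.$$

Both $c(\gamma)$ and $Z(\gamma)$ are known without any probe. As $\gamma$ grows, $c$ and $z$ do not increase and $Z$ shrinks.

**Lemma 3.1.** For every $\gamma>0$:

1. $\mu^*\le z(\gamma)+\gamma$.
2. Height $\gamma$ on $Z(\gamma)$ can be completed to a feasible allocation by adding power.
3. $h^*(x)<\gamma$ for all $x\notin Z(\gamma)$.

**Proof of Lemma 3.1.** For 1), suppose $z(\gamma)<\infty$. At level $\mu=z(\gamma)+\gamma$, all points up to $c(\gamma)$ lie at least $\gamma$ below the surface. Thus $\sum_g[D_g(\mu)]_g\ge P$.

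For 2), group $g$ uses at most $[\gamma W_g(c(\gamma))]_g$, and these numbers form a split.

For 3), suppose $x\in\chi_g$ and $h^*(x)\ge\gamma$. Since $h^*$ is nonincreasing on $\chi_g$, we have $\gamma W_g(x)\le S_g^*\le U_g$. If $\gamma W_g(x)\le L_g$, then $x\in Z(\gamma)$. Otherwise $L_g<S_g^*\le D_g(\mu^*)$, so the level of the group is at most $\mu^*$. It follows that $d(x)+\gamma\le\mu^*$ and $A(x,\gamma)\le P$. Since $L_g<\gamma W_g(x)\le U_g$, the function $A(\cdot,\gamma)$ is strictly increasing just to the left of $x$. Hence $x\le c(\gamma)$ and $x\in Z(\gamma)$. ∎

Call $\nu$ a *scale* if $z(\nu)\le\nu$ and $z(\nu/2)>\nu/2$. Then $\mu^*\le2\nu$, so (4) gives

$$P-\sum_gL_g\le2\nu R^*. \tag{5}$$

**Lemma 3.2.** A scale can be found with $\log_2K+O(1)$ probes. If all $L_g=0$, then $\log_2\log_2(2W/w_{\min})+O(1)$ probes also suffice, where $w_{\min}=\min_iw_i$.

**Proof of Lemma 3.2.** The condition $z(\gamma)\le\gamma$ is monotone in $\gamma$. It is false for small $\gamma$ and true for large $\gamma$. Consider $\gamma=2^nP/w_{\min}$ for $n\in\mathbb Z$. Divide the exponents into maximal runs on which $c(\gamma)$ stays in one channel or is infinite. There are at most $K+1$ runs, and one probe decides the condition on a whole run. Binary search over the runs finds the first exponent at which it holds, and this gives a scale.

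Suppose all $L_g=0$. If $2^n<w_{\min}/W$, then $c(\gamma)=\infty$. If $n\ge0$ and $x$ is the right end of a channel, then $A(x,\gamma)\ge P$ exactly when the bounds $U_g$ of the groups meeting $(0,x]$ sum to at least $P$. This does not depend on $n$. There are thus at most $\log_2(W/w_{\min})+2$ runs. ∎

At any moment, let $\tilde d(x)$ be the largest depth probed at a point not exceeding $x$, or zero if there is none. Then $\tilde d\le d$, and further probes can only increase $\tilde d$. The next lemma adapts the subdivision of [11]–[13] to a window of depths.

**Lemma 3.3.** Let $E\subseteq(0,W]$ be a finite union of intervals of the form $(u,v]$. Let $\alpha<\beta$, $\beta>0$ and $m\ge1$, and let $r$ be a positive integer. At most $6m+2r+1$ probes ensure that $E$ is the union of three sets:

1. a set at each point of which $d\le\alpha$ or $\tilde d\ge\beta$;
2. a set of length at most $2^{1-r}|E|$;
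3. a set on which $\int(d-\tilde d)^2\le(6m+2r+1)\,m^{-3}(\beta-\alpha)^2|E|$.

**Proof of Lemma 3.3.** Assume $E$ is nonempty. Concatenate its pieces into $(0,|E|]$, put $d(0)=0$, and probe the right end. This interval is the cell of generation 0. A cell is halved by probing its midpoint.

Call a cell $(u,v]$ *outside* if $d(v)\le\alpha$ or $d(u)\ge\beta$. Otherwise call it *inside* if $\alpha\le d(u)\le d(v)\le\beta$, and *straddling* if not. In generation $k$, halve the straddling cells if $k<r$, and halve the inside cells that satisfy

$$(d(v)-d(u))^2>2^km^{-3}(\beta-\alpha)^2 .$$

Each generation has at most two straddling cells. The rises $d(v)-d(u)$ of its inside cells sum to at most $\beta-\alpha$. Hence the number of halvings is at most

$$2r+\sum_{k\ge0}\min\{2^k,\ m^{3/2}2^{-k/2}\}\le2r+6m .$$

The final outside, straddling and inside cells form the three sets. Indeed, $d(u)\le\tilde d\le d\le d(v)$ on every cell, so a final inside cell contributes at most $m^{-3}(\beta-\alpha)^2|E|$ to the integral. ∎

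### B. Splitting the Power: Sum and Individual Peak Power Constraints

Fix a scale $\nu$ and an integer $J\ge2$. For $0\le j\le J$, put

$$\eta=2^{-J},\qquad\gamma_j=2^{-j}\nu,\qquad\tau=\gamma_J,\qquad m_j=2^{J/2-j/4}.$$

If all $L_g=0$, let $X=(0,W]$. Otherwise let $X=\{x:d(x)\le2\nu\}$, found by binary search with $\log_2K+O(1)$ probes. Define

$$E_0=X\cap Z(\gamma_0),\qquad E_j=X\cap\big(Z(\gamma_j)\setminus Z(\gamma_{j-1})\big)\quad(j\ge1).$$

These sets satisfy

$$\gamma_j|E_j|\le3\nu R^*. \tag{6}$$

If all $L_g=0$, this follows from $\gamma_j|E_j|\le P$ and (5). Otherwise, part 2) of Lemma 3.1 gives $R^*\ge|E_j|\ln(1+\gamma_j/(2\nu))\ge\gamma_j|E_j|/(3\nu)$.

A *trial* at level $\mu$ proceeds as follows. For each $j$, apply Lemma 3.3 to $E_j$ with $m=m_j$, $r=2J$ and

$$\beta=\lceil\mu/\gamma_j\rceil\gamma_j,\qquad\alpha=\beta-3\gamma_j,$$

unless this window has already been used for $E_j$. The window contains $[\mu-2\gamma_j,\mu]$. Since $m_j\ge2^{J/4}$, we have $r=O(m_j)$. Then set

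$$h_\mu=\min\{2\gamma_j,(\mu-\tilde d)^+\}\ \text{ on }E_j,\qquad h_\mu=0\ \text{ outside }\textstyle\bigcup_jE_j .$$

The trial stores $S_g(\mu)=[\int_{\chi_g}h_\mu]_g$ and the total $P(\mu)=\sum_gS_g(\mu)$.

**Algorithm SPLIT:**

Input: the known data of (1), a scale $\nu$, and $J$.

1) Form the sets $E_j$. Probe those of $c(\nu)$, $c(\nu/2)$ and $c(\tau)$ that are finite.
2) Make trials at $\mu_1=\nu/2$ and $\mu_2=\min\{z(\nu)+\nu,\ z(\tau)+\tau\}$.
3) Repeat $J+1$ times: make a trial at $\mu=(\mu_1+\mu_2)/2$. Replace $\mu_1$ by $\mu$ if $P(\mu)\le P$, and replace $\mu_2$ by $\mu$ otherwise.
4) Output a convex combination of $(S_g(\mu_1))$ and $(S_g(\mu_2))$ with total $P$.

Since $z(\tau)\ge z(\nu/2)>\nu/2$, we have $\mu_1<\mu_2$, and every trial level satisfies

$$\nu/2\le\mu\le2\nu,\qquad\mu\le z(\tau)+\tau. \tag{7}$$

The next lemma shows that every trial nearly maximizes the Lagrangian at its own level.

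**Lemma 3.4.** There is an absolute constant $C$ such that every trial satisfies

$$\sum_gV_g(S_g(\mu))\ge(1-C\eta)R^*+\frac{P(\mu)-P}{\mu}. \tag{8}$$

**Proof of Lemma 3.4.** Put $G_g(S)=V_g(S)-S/\mu$ and

$$\varphi(x,h)=\ln(1+h/d(x))-h/\mu,\qquad \ell(x)=\big(\varphi(x,h^*(x))-\varphi(x,h_\mu(x))\big)^+ .$$

With $Y_g=\int_{\chi_g}h_\mu$, we have $G_g(Y_g)\ge\int_{\chi_g}\varphi(x,h_\mu)\ge G_g(S_g^*)-\int_{\chi_g}\ell$. The number $S_g(\mu)=[Y_g]_g$ lies between $Y_g$ and $S_g^*$. By concavity,

$$G_g(S_g(\mu))\ge G_g(S_g^*)-\int_{\chi_g}\ell. \tag{9}$$

Call a group *full* if $Y_g\ge U_g$ and $D_g(\mu)\ge U_g$. For a full group, (3) shows that (9) holds without the integral. It remains to bound $\int\ell$ over the other groups by $O(\eta)R^*$.

*Points of $E_j$.* Let $h^\circ=\min\{2\gamma_j,(\mu-d)^+\}$, which maximizes $\varphi(x,\cdot)$ on $[0,2\gamma_j]$. Then $\varphi(x,h^*)\le\varphi(x,h^\circ)$. For $j\ge1$, this holds because $h^*<2\gamma_j$ by Lemma 3.1. For $j=0$, it holds because $\mu\le2\nu$ makes $h^\circ$ the maximizer over all $h\ge0$.

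Write $\Delta=d-\tilde d$. We have $h^\circ\le h_\mu\le h^\circ+\Delta$, and $d+h_\mu\le\mu+\Delta$ whenever $h_\mu>0$. Therefore

$$\ell\le\int_{h^\circ}^{h_\mu}\left(\frac1\mu-\frac1{d+t}\right)dt\le\min\left\{\frac{2\gamma_j}{\mu},\ \frac{\Delta^2}{\mu^2}\right\}. \tag{10}$$

On the first set of Lemma 3.3, $h_\mu=h^\circ$ and so $\ell=0$. Apply the two bounds in (10) to the second and third sets, respectively. With (6) and (7), this gives

$$\int_{E_j}\ell=O\left(|E_j|\,\frac{\eta^2\gamma_j}{\nu}+|E_j|\,\frac{\gamma_j^2}{m_j^2\nu^2}\right)=O\big(\eta^2+2^{-j/2}\eta\big)R^*.$$

Since $(J+1)\eta\le1$, the sum over $j$ is $O(\eta)R^*$.

*The remaining points.* Here $h_\mu(x)=0$. If $d(x)\ge\mu$, then $\ell(x)=0$. This covers all $x\notin X$. Otherwise $x\notin Z(\tau)$, so $h^*(x)<\tau$.

Suppose that such a point $x\in\chi_g$ has $d(x)<\mu-\tau$. By (7), $x<c(\tau)$, and so $x\notin Z(\tau)$ forces $\tau W_g(x)>U_g$. The initial part of $\chi_g$ of length $U_g/\tau$ thus precedes $x$. It lies in $X\cap Z(\tau)$, and both $h_\mu$ and $\mu-d$ are at least $\tau$ on it. Hence the group is full.

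In a group that is not full, we therefore have $d(x)\ge\mu-\tau\ge\tau$. Then $y=h^*(x)/d(x)\le1$, and

$$\varphi(x,h^*)\le y\,\frac{\mu-d(x)}{\mu}\le2\eta y\le4\eta\ln(1+y).$$

These points contribute at most $4\eta R^*$. Summing over the groups gives (8). ∎

**Proposition 3.1.** For every instance of (1) and every $\varepsilon\in(0,1)$, an $\varepsilon$-optimal split can be found deterministically with $2\log_2K+O(\varepsilon^{-1/2})$ probes. If all $L_g=0$ and a scale is supplied, $O(\varepsilon^{-1/2})$ probes suffice.

**Proof of Proposition 3.1.** We first check that $P(\mu_1)\le P\le P(\mu_2)$ in step 2), so that step 4) is possible. At level $\nu/2$, the height is at most $\nu/2$ and vanishes beyond $c(\nu/2)$. This gives the first inequality. For the second, write $\mu_2=z(\gamma)+\gamma$ with $\gamma\in\{\nu,\tau\}$. The set $Z(\gamma)\cap(0,c(\gamma)]$ lies in $X$, and $h_{\mu_2}\ge\gamma$ on it. Group $g$ thus receives at least $\min\{U_g,\gamma W_g(c(\gamma))\}$, so $P(\mu_2)\ge A(c(\gamma),\gamma)=P$. Step 3) preserves both inequalities.

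At termination, $\mu_2-\mu_1\le\tau$. Let $\lambda$ be the coefficient of the first vector in step 4). Concavity and (8) give

$$\sum_gV_g(S_g)\ge(1-C\eta)R^*-\lambda\,(P-P(\mu_1))\left(\frac1{\mu_1}-\frac1{\mu_2}\right).$$

By (5), $P-P(\mu_1)\le2\nu R^*$. By (7), the last factor is at most $4\eta/\nu$. The loss is thus at most $(C+8)\eta R^*$. Choose the least $J\ge2$ with $(C+8)\eta\le\varepsilon$.

Finally, after $j+1$ bisections, the interval $[\mu_1,\mu_2]$ is shorter than $\gamma_j$. All later trials together use at most two windows for $E_j$. Hence at most $j+5$ windows are ever used for $E_j$, and the trials cost

$$\sum_{j=0}^J(j+5)\,O(2^{J/2-j/4})=O(\varepsilon^{-1/2})$$

probes. Adding the searches for $\nu$ and $X$, when needed, proves the proposition. ∎

### C. Group Bounded Power Constraints

After the split, up to $T$ separate CWF problems remain. Finding their scales separately could cost order $T\log K$ probes. To share this cost, we use the following result of Gao, Guibas, Kirkpatrick, Laaser and Saxe [14].

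**Lemma 3.5.** The maximum of $T$ integers $y_g\in[0,2^b)$ can be found with $O(T+b)$ questions of the form "is $y_g\ge y$?"

**Proof of Lemma 3.5.** Keep an interval $I_0$, closed on the left and open on the right, that contains the maximum. Also keep a set of candidates, one of which attains the maximum. A round scans the $n$ current candidates and builds a stack $(g_1,I_1),\dots,(g_p,I_p)$, initially empty. Each $I_t$ is a half of $I_{t-1}$, its left end does not exceed the maximum, and $y_{g_t}<\sup I_t$.

To process $g$, pop and discard $g_p$ as long as $p\ge1$ and $y_g\ge\sup I_p$. Then push $g$ with the upper half of $I_p$ if $y_g$ reaches its midpoint, and with the lower half otherwise. This preserves the stated properties.

After the scan, put $t=\lceil p/2\rceil$ and compare all remaining candidates with $\sup I_t$. If none reaches it, replace $I_0$ by $I_t$. Otherwise discard $g_t,\dots,g_p$. The round asks $O(n)$ questions, and the number of discards plus halvings of $I_0$ is at least $n/2$. Stop when $|I_0|\le1$. The last round costs $O(T)$, and the earlier rounds cost $O(T+b)$ in total. ∎

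**Proposition 3.2.** For $T\ge1$ and $\varepsilon\in(0,1)$, an $\varepsilon$-optimal solution of (1) can be found deterministically with $O(\log K+T\varepsilon^{-1/2})$ probes.

**Proof of Proposition 3.2.** Find an $(\varepsilon/3)$-optimal split $(S_g)$. Singletons and groups with $S_g=0$ need no further work. Number the other groups $1,\dots,T'$, where $T'\le T$, and regard each as a separate tank of width $|\chi_g|$ and depth $d_g(x)$.

Let $M_g$ be the largest $x=2^n$, $n\in\mathbb Z$, such that

$$x\le|\chi_g|\quad\text{and}\quad x\,d_g(x)\le S_g. \tag{11}$$

For a power of two $x$, one probe decides whether $M_g\ge x$. In this tank $A(x,\gamma)=\gamma x$, so $S_g/M_g$ is a scale. By (5), $M_g\le2V_g(S_g)$, and thus $\sum_gM_g\le2R^*$.

We first find $\max_gM_g$. Divide the exponents $n$ into maximal runs on which, in every tank, $2^n$ stays in one channel or beyond the right end. There are at most $K+1$ runs. Apply Lemma 3.5 to the indices of the runs containing the numbers $\log_2M_g$. One more probe per group then decides (11) throughout the highest such run. This finds the maximum with $O(T+\log K)$ probes.

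Next, let $\eta=2^{-J}$ be the largest power of two not exceeding $\varepsilon/18$, and define

$$\theta_1=\max_gM_g,\qquad\theta_{g+1}=\tfrac12\max\{\theta_g,M_g\}.$$

For each group in turn, test (11) at $x=\eta\theta_g,2\eta\theta_g,4\eta\theta_g,\dots$ until it fails. If the first test fails, call the group *light*. Otherwise $M_g$ has been found. In either case $\theta_{g+1}$ is known. Group $g$ takes at most $J+3+\log_2(\theta_{g+1}/\theta_g)$ tests. These bounds telescope to at most $(J+3)T$, since $\theta_{T'+1}\le\theta_1$. Also, $\theta_{g+1}\le(\theta_g+M_g)/2$ implies

$$\sum_{g\le T'}\theta_g\le2\theta_1+\sum_gM_g\le6R^*. \tag{12}$$

If a group is not light, its scale is known. Proposition 3.1, applied with its channels as singletons, solves it to relative error $\varepsilon/3$ with $O(\varepsilon^{-1/2})$ probes.

If a group is light, put $x=\eta\theta_g$ and spread $S_g$ evenly over the initial length $\min\{x,|\chi_g|\}$ of its tank. Covered points have height $h\ge S_g/x$. Uncovered points have depth above $S_g/x$, because (11) failed. The marginal rate $1/(d_g+h)$ is therefore at most $x/S_g$ everywhere. By concavity, any other allocation of $S_g$ gains at most $x=\eta\theta_g$. By (12), the light groups lose at most $\varepsilon R^*/3$ together.

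The three losses sum to at most $\varepsilon R^*$. Since $J=O(\varepsilon^{-1/2})$, the probe count is as stated. ∎

## IV. Numerical Examples and Complexity Analysis

**Example 1.** Take two unweighted channels with depths $2-t$ and $2+t$, where $0\le t\le1$, and let $P=4$. An estimate $t'\in[0,1]$ leads to the powers $2+t'$ and $2-t'$. The loss is exactly $-\ln(1-(t-t')^2/16)$. This quadratic dependence is the source of the exponent $1/2$ in both bounds.

**Example 2.** Take unweighted CWF with $K=P=2^{20}$ and $d_i=i$. The search of Lemma 3.2 involves only the 21 channels $1,2,4,\dots,2^{20}$. Five probes suffice to find $\nu=1024$. The true level is $\mu^*\approx1448.65$. The set $E_0$ consists of the first 1024 channels, $E_1$ of the next 1024, and $E_2$ of the next 2048.

### A. Complexity Analysis

**Proof of Proposition 2.1.** Reading all $K$ depths always suffices. For CWF and WFPP, a split is an allocation. Lemma 3.2 and Proposition 3.1 therefore give $\log_2K+O(\varepsilon^{-1/2})$ probes in case (b), and $\log_2\log_2K+O(\varepsilon^{-1/2})$ in case (a). Proposition 3.2 gives the upper bound in case (c).

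For the lower bounds, note that WFPP and WFGBP contain CWF, by making their extra constraints vacuous. Proposition 2.2 gives the term in $\varepsilon$, truncated at order $K$. It also covers all bounded $K$. Proposition 2.3, used with accuracy $1/2$, gives the logarithmic or doubly logarithmic term for large $K$. The larger of two bounds is at least half their sum, which proves the table. For fixed $\varepsilon\in(0,1)$, comparing Proposition 2.3 with the upper bounds above gives the leading terms. ∎

**Remark 4.1.** Only probes are counted in Proposition 2.1. Processing $K$ arbitrary weights or peak powers is a separate cost. For unweighted CWF there are no such data, and the output height function has only $O(\log\log K+\varepsilon^{-1/2})$ constant pieces. The weighted lower bound uses widely spread weights. Lemma 3.2 shows that this is necessary, since polynomially bounded weight ratios allow $O(\log\log K+\varepsilon^{-1/2})$ probes for CWF and WFPP.

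**Remark 4.2.** For unweighted CWF and deterministic algorithms, estimating $R^*$ takes exponentially more probes than attaining a fixed fraction of it. This follows from the construction of Fu [10]. Let $P=K$ and $d_i=e^{-t_i}$ with $t_i\ge1$. The water level lies in $(1,2)$, so $\sum_it_i\le R^*\le\sum_it_i+K$.

Let $N$ be the largest integer with $2\cdot16^N\le K$. For $1\le j\le N$, take a block of $16^j$ channels with $t_i=16^{N-j}$, and pad with $t_i=1$. Then $R^*\le(N+64)16^N$. After at most $N/2$ probes, multiply $t_i$ by 16 in every unread block. This preserves the order and all answers, but makes $R^*\ge8N\cdot16^N$. Estimating $R^*$ within a factor of 2 thus takes $\Omega(\log K)$ probes.

## V. Conclusion

In this paper, we determined how much the sorted order assumed in geometric water-filling can save. A deterministic algorithm must read every gain, in the worst case, to find the exact water level step. For any fixed fraction of the optimal rate, the number of reads falls to $(1+o(1))\log_2\log_2K$ with equal weights and $\log_2K+O(1)$ with arbitrary weights, with or without peak constraints. For small $\varepsilon$, the accuracy adds order $\varepsilon^{-1/2}$ reads, or order $T\varepsilon^{-1/2}$ under group constraints, up to the limit $K$. Randomization does not improve these orders.

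**TABLE I. List of Variables**

| Variable | Meaning |
|---|---|
| $d_i$, $w_i$ | depth and weight of step $i$ |
| $L_g$, $U_g$ | power bounds of group $\chi_g$ |
| $T$ | number of groups with at least two channels |
| $Q$ | worst-case number of probes needed |
| $V_g(S)$ | optimal rate of group $g$ with power $S$ |
| $Z(\gamma)$ | region covered by a sheet of thickness $\gamma$ |
| $c(\gamma)$, $z(\gamma)$ | point where the sheet exhausts the power, and its depth |
| $\nu$ | scale |
| $\tilde d$ | lower estimate of the depth from the probes |
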